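# A greedy proof of the minimum norm interpolation theorem in the $\ell_1(\mathbb N)$ space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Xu showed that any one solution of a dual problem reduces minimum norm interpolation in $\ell_1(\mathbb N)$ to a finite linear system. We give a short, self-contained proof of their theorem. An interpolant of nearly minimal norm is built one coordinate at a time by a greedy rule, and the only estimate needed comes from expanding a square. The proof uses no extension theorem, no separation theorem and no compactness. The existence of solutions and the linear programming form of the dual problem are then recovered by compactness in finite dimensions. An example illustrates the construction.

*Keywords:* Minimum norm interpolation; duality; greedy algorithm; sparsity.

Mathematics Subject Classification 2020: 41A05, 46B45

## 1. Introduction

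Minimizing the $\ell_1$ norm is a standard way to fit finitely many linear measurements by a sparse vector. In $\ell_1(\mathbb N)$ there are infinitely many unknowns, and it is not evident that a minimizer has finite support. Cheng and Xu [5, Theorem 5.4] proved that it does when the measurements belong to $c_0$. More precisely, every minimizer is supported on the finite set where an arbitrary solution of the dual problem attains its supremum norm. All minimizers can therefore be found from one finite matrix equation.

The argument in [5] obtains a minimizer by weak\* compactness. It equates the primal and dual values by the Hahn–Banach theorem and the identification $c_0^*=\ell_1$, and then classifies the norming functionals of a vector in $c_0$. Later treatments [4, 9, 10] place the result in general Banach spaces, and rely on Hahn–Banach duality or subdifferential calculus. The shortest earlier route we know keeps only the extension step and the representation of $c_0^*$, and then examines the case of equality. One can also truncate the problem and invoke linear programming duality or separation of convex sets. These routes are brief because they quote a duality theorem, and that step carries the whole content of the result (see Remark 5.2).

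Our contribution is to replace that step by a direct computation of a few lines. Given the dual value $d$, we repeatedly add $\pm d$ to the coordinate best correlated with the current residual. The definition of $d$ says precisely that the change in the residual never makes an acute angle with the residual. After $n$ steps the residual is thus $O(\sqrt n)$, and division by $n$ gives the duality formula. One identity then yields the theorem. The complete proof consists of Proposition 3.1 and Theorem 5.1, and it quotes nothing beyond elementary linear algebra.

The tools have been used elsewhere. The recursion is the herding update of Welling [11], identified in [1] as a conditional gradient method. The $\sqrt n$ estimate is the one in Blackwell's approachability theorem [2] and in Novikoff's analysis of the perceptron [8]. It is noted in [3] that the latter gives the approximate Carathéodory theorem. In [1] and in that theorem, the target is known to lie in a convex hull. Here, as in [2], we start from an inequality for linear functionals. Proving duality by an iteration is also familiar in game theory [6], and our closing identity is the usual complementary slackness. What appears to be new is the use of these ideas to prove the theorem of [5].

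In Sec. 2, we state the interpolation problem. We prove the duality formula in Sec. 3. In Sec. 4, we recover the linear programming and existence results of [5]. The main theorem is proved in Sec. 5, independently of Sec. 4. In Sec. 6, we run the recursion on an example.

## 2. The Interpolation Problem

In this section, we fix the notation and the standing assumptions, which are those of [5].

All scalars are real. We write $\ell_1$ for the absolutely summable sequences, $c_0$ for the sequences tending to zero, and $\mathbf e_k$ for the $k$th unit sequence. For $\mathbf a\in c_0$ and $\mathbf x\in\ell_1$, let $\langle\mathbf a,\mathbf x\rangle:=\sum_k a_kx_k$. In $\mathbb R^m$, the inner product is $\mathbf c\cdot\mathbf r$ and the Euclidean norm is $|\mathbf r|$.

Fix a linearly independent set $S:=\{\mathbf a_1,\dots,\mathbf a_m\}\subset c_0$ and a nonzero vector $\mathbf y\in\mathbb R^m$. Let $\mathbf A$ be the $m\times\infty$ matrix with rows $\mathbf a_j$. Its columns $A^k\in\mathbb R^m$ tend to zero. We call $\mathbf x\in\ell_1$ an *interpolant* if $\mathbf{Ax}=\mathbf y$. The problem is to find the interpolants that attain

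$$m_S:=\inf\{\|\mathbf x\|_1:\mathbf x\in\ell_1,\ \mathbf{Ax}=\mathbf y\}.\tag{2.1}$$

For $\mathbf c\in\mathbb R^m$, put $\mathbf A^T\mathbf c:=\sum_j c_j\mathbf a_j=(\mathbf c\cdot A^k)_{k\ge1}\in c_0$. Then

$$\langle\mathbf A^T\mathbf c,\mathbf x\rangle=\mathbf c\cdot\mathbf y\quad\text{for every interpolant }\mathbf x.\tag{2.2}$$

Since $S$ is independent, no nonzero $\mathbf c$ is orthogonal to all the columns. Hence some $m$ columns form a basis of $\mathbb R^m$. Expand $\mathbf r\in\mathbb R^m$ in this basis, and let $\mathbf{Rr}$ be the sequence of coefficients, with zeros at all other indices. The map $\mathbf R$ is given by a fixed $m\times m$ matrix, so there is a constant $C$ such that

$$\mathbf{ARr}=\mathbf r,\qquad\|\mathbf{Rr}\|_1\le C|\mathbf r|\qquad\text{for all }\mathbf r\in\mathbb R^m.\tag{2.3}$$

In particular, $\mathbf{Ry}$ is an interpolant and $m_S$ is finite.

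## 3. The Dual Problem and a Greedy Recursion

In this section, we show that (2.1) and its dual have the same value. Define a norm on $\mathbb R^m$ by

$$\|\mathbf c\|_*:=\|\mathbf A^T\mathbf c\|_\infty=\max_{k\ge1}|\mathbf c\cdot A^k|.\tag{3.1}$$

The maximum exists because $A^k\to0$. The dual problem asks for a vector that attains

$$d:=\sup_{\mathbf c\ne0}\frac{\mathbf c\cdot\mathbf y}{\|\mathbf c\|_*}.\tag{3.2}$$

The choice $\mathbf c=\mathbf y$ shows that $d>0$.

**Proposition 3.1.** *The values of (2.1) and (3.2) agree, that is, $m_S=d$.*

**Proof.** By (2.2), $\mathbf c\cdot\mathbf y\le\|\mathbf c\|_*\|\mathbf x\|_1$ for every interpolant $\mathbf x$. Thus $d\le m_S<\infty$.

For the reverse inequality, start from $\mathbf u_0:=0$. Given $\mathbf u_n\in\ell_1$, let $\mathbf r_n:=n\mathbf y-\mathbf{Au}_n$. Choose an index $k$ and a sign $\sigma=\pm1$ with $\sigma\,\mathbf r_n\cdot A^k=\|\mathbf r_n\|_*$, and set

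$$\mathbf u_{n+1}:=\mathbf u_n+\sigma d\,\mathbf e_k.\tag{3.3}$$

The increment $\mathbf s_n:=\mathbf r_{n+1}-\mathbf r_n=\mathbf y-\sigma dA^k$ has length at most $M:=|\mathbf y|+d\max_j|A^j|$. By the definition of $d$,

$$\mathbf r_n\cdot\mathbf s_n=\mathbf r_n\cdot\mathbf y-d\|\mathbf r_n\|_*\le0.$$

Hence $|\mathbf r_{n+1}|^2=|\mathbf r_n+\mathbf s_n|^2\le|\mathbf r_n|^2+M^2$. Since $\mathbf r_0=0$, induction gives

$$|\mathbf r_n|\le M\sqrt n,\qquad\|\mathbf u_n\|_1\le nd.\tag{3.4}$$

By (2.3), the sequence $(\mathbf u_n+\mathbf{Rr}_n)/n$ is an interpolant of norm at most $d+CM/\sqrt n$. Letting $n\to\infty$, we obtain $m_S\le d$. $\square$

## 4. Linear Programming and Existence of Solutions

We next show that both extremal problems have solutions, and that the dual problem is a linear program. These are Propositions 2.1, 3.5 and 4.1 and Theorem 4.4 of [5]. The fact that finite-dimensional subspaces of $c_0$ have polyhedral unit balls goes back to Klee [7].

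As norms on $\mathbb R^m$ are equivalent and $A^k\to0$, there are $\rho>0$ and $k_0\ge1$ such that

$$|\mathbf c|\le\rho\|\mathbf c\|_*\ \text{ for all }\mathbf c,\qquad\rho|A^k|<1\ \text{ for all }k>k_0.\tag{4.1}$$

Any such pair may be used, including the one in [5, (4.3)].

**Theorem 4.1.** *The closed unit ball of $\|\cdot\|_*$ is the polytope*

$$\Delta:=\{\mathbf c\in\mathbb R^m:|\mathbf c\cdot A^k|\le1,\ 1\le k\le k_0\}.$$

*The solutions of (3.2) are the positive multiples of the maximizers of $\mathbf c\cdot\mathbf y$ over $\Delta$, and some vertex of $\Delta$ is a solution.*

**Proof.** If $\mathbf c\neq0$ and $k>k_0$, then $|\mathbf c\cdot A^k|\le\rho|A^k|\,\|\mathbf c\|_*<\|\mathbf c\|_*$. The maximum in (3.1) is therefore always attained at some $k\le k_0$. Thus $\Delta$ is the unit ball, and it is compact. Since $d>0$, the description of the solutions follows by homogeneity.

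Among the maximizers over $\Delta$, take one of greatest Euclidean length. If it were the midpoint of two distinct points of $\Delta$, both would be maximizers and one would be longer. Hence it is a vertex. $\square$

**Corollary 4.2.** *The infimum in (2.1) is attained.*

**Proof.** By the preceding proof, we may always take $k\le k_0$ in (3.3). By (3.4), the vectors $\mathbf u_n/n$ then lie in the closed ball of radius $d$ in the span of $\mathbf e_1,\dots,\mathbf e_{k_0}$, so a subsequence converges. Since $\mathbf{Au}_n/n=\mathbf y-\mathbf r_n/n\to\mathbf y$, the limit is an interpolant of norm at most $d=m_S$. $\square$

## 5. The Solution Set of the Interpolation Problem

We now describe all solutions of (2.1) in terms of a single dual solution.

Let $\mathbf c'$ be any solution of (3.2), and put $\mathbf a':=\mathbf A^T\mathbf c'$. As $\mathbf a'$ is a nonzero element of $c_0$, its *extremal index set*

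$$\mathscr N:=\{k:|a'_k|=\|\mathbf a'\|_\infty\}=\{n_1,\dots,n_N\}$$

is finite and nonempty. Let $\mathbf B$ be the $m\times N$ matrix with columns $A^{n_1},\dots,A^{n_N}$. Let $\mathbf Q$ be an infinite permutation matrix with $\mathbf{Qe}_j=\mathbf e_{n_j}$ for $1\le j\le N$. We regard $\mathbf w\in\mathbb R^N$ as a sequence by appending zeros. The vectors $\mathbf{Qw}$ are then exactly the sequences supported in $\mathscr N$, and $\mathbf{AQw}=\mathbf{Bw}$.

The equivalence of (i) and (ii) below is [5, Theorem 5.4]. Statement (iii) replaces the norm condition by the sign conditions that also appear in [5, Sec. 5].

**Theorem 5.1.** *For $\mathbf x\in\ell_1$, the following statements are equivalent.*

(i) *$\mathbf x$ is a solution of (2.1).*

(ii) *$\mathbf x=\mathbf{Qw}$ for some $\mathbf w\in\mathbb R^N$ with $\mathbf{Bw}=\mathbf y$ and $\|\mathbf{Qw}\|_1=m_S$.*

(iii) *$\mathbf x=\mathbf{Qw}$ for some $\mathbf w\in\mathbb R^N$ with $\mathbf{Bw}=\mathbf y$ and $a'_{n_j}w_j\ge0$ for $1\le j\le N$.*

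**Proof.** Each statement implies that $\mathbf x$ is an interpolant, so we assume that it is. After multiplying $\mathbf c'$ by a positive number, we may also assume that $\|\mathbf a'\|_\infty=1$. By (2.2) and Proposition 3.1, $\langle\mathbf a',\mathbf x\rangle=\mathbf c'\cdot\mathbf y=d=m_S$. Therefore

$$\|\mathbf x\|_1-m_S=\sum_{k=1}^\infty\bigl(|x_k|-a'_kx_k\bigr).$$

Every term of the sum is nonnegative. A term with $k\notin\mathscr N$ vanishes exactly when $x_k=0$. A term with $k\in\mathscr N$ vanishes exactly when $a'_kx_k\ge0$. Thus (i) and (iii) are equivalent. Together they give (ii), and (ii) implies (i) by the definition of $m_S$. $\square$

**Remark 5.2.** The equivalence of (i) and (ii), taken for all data, implies in turn that $m_S=d$. To quote the duality formula is therefore to quote an equivalent form of the theorem.

Indeed, suppose that $d<t<m_S$, and adjoin to $\mathbf A$ the column $A^0:=\mathbf y/t$. For $\mathbf c\ne0$ we have $|\mathbf c\cdot A^0|\le(d/t)\|\mathbf c\|_*<\|\mathbf c\|_*$. Hence the dual problem is unchanged, and the new index is not extremal. An interpolant for the enlarged matrix whose new component is $\xi$ has norm at least

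$$|\xi|+m_S|1-\xi/t|\ge|\xi|+|t-\xi|\ge t.$$

So $t\mathbf e_0$ is a minimizer supported outside the extremal index set, contrary to (ii).

## 6. Example

We close by applying the recursion to the data of [5, Sec. 6], namely

$$\mathbf y=(3,4),\qquad A^k=\bigl(1/k,\ (-2)^{1-k}\bigr).$$

We describe $\mathbf c\in\mathbb R^2$ by the coordinates $p:=\mathbf c\cdot A^1$ and $q:=\mathbf c\cdot A^2$. Then

$$|\mathbf c|^2=\tfrac12p^2+2q^2,\qquad\mathbf c\cdot\mathbf y=\tfrac72p-q.$$

Since $|A^k|\le5/12$ for $k\ge3$, condition (4.1) holds with $\rho=\sqrt{5/2}$ and $k_0=2$. Thus $\|\mathbf c\|_*=\max\{|p|,|q|\}$. The dual value is $d=9/2$, attained at $(p,q)=(1,-1)$, and $\mathscr N=\{1,2\}$.

In (3.3), steps in the directions $\mathbf e_1$, $-\mathbf e_1$ and $-\mathbf e_2$ change the coordinates $(p,q)$ of the residual by $(-2,-\frac12)$, $(16,-\frac12)$ and $(7,\frac74)$, respectively. Take $\mathbf e_1$ as the first direction. The rule then selects $-\mathbf e_1,\mathbf e_1,\mathbf e_1$, after which the residual runs through the cycle

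$$\begin{aligned}(10,-2)&\to(8,-\tfrac52)\to(6,-3)\to(4,-\tfrac72)\to(2,-4)\\&\to(9,-\tfrac94)\to(7,-\tfrac{11}4)\to(5,-\tfrac{13}4)\to(3,-\tfrac{15}4)\to(10,-2).\end{aligned}$$

Seven of these nine steps use $\mathbf e_1$, and two use $-\mathbf e_2$. Consequently,

$$\frac{\mathbf u_n}{n}\longrightarrow\frac92\Bigl(\frac79\mathbf e_1-\frac29\mathbf e_2\Bigr)=\Bigl(\frac72,-1,0,0,\dots\Bigr).$$

This is the minimizer found in [5]. By Theorem 5.1 it is the only one, since $\mathbf B$ is invertible.

## References

[1] F. Bach, S. Lacoste-Julien and G. Obozinski, On the equivalence between herding and conditional gradient algorithms, in *Proc. 29th Int. Conf. Machine Learning* (2012), arXiv:1203.4523.

[2] D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* **6** (1956) 1–8.

[3] A. Blum, S. Har-Peled and B. Raichel, Sparse approximation via generating point sets, arXiv:1507.02574.

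[4] R. Cheng, R. Wang and Y. Xu, A duality approach to regularized learning problems in Banach spaces, arXiv:2312.05734.

[5] R. Cheng and Y. Xu, Minimum norm interpolation in the $\ell_1(\mathbb N)$ space, *Anal. Appl.* **19** (2021) 21–42.

[6] Y. Freund and R. E. Schapire, Adaptive game playing using multiplicative weights, *Games Econom. Behav.* **29** (1999) 79–103.

[7] V. Klee, Polyhedral sections of convex bodies, *Acta Math.* **103** (1960) 243–267.

[8] A. B. J. Novikoff, On convergence proofs on perceptrons, in *Proc. Symp. Mathematical Theory of Automata* (1962), pp. 615–622.

[9] R. Wang and Y. Xu, Representer theorems in Banach spaces: Minimum norm interpolation, regularized learning and semi-discrete inverse problems, arXiv:2006.14101.

[10] R. Wang, Y. Xu and M. Yan, Sparse representer theorems for learning in reproducing kernel Banach spaces, arXiv:2305.12584.

[11] M. Welling, Herding dynamical weights to learn, in *Proc. 26th Int. Conf. Machine Learning* (2009), pp. 1121–1128.
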